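# A converse to information-theoretic generalization bounds for black-box learning algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the binary classification algorithms whose predictions carry little information about the training set. The functional conditional mutual information ($f$-CMI) of an order-invariant algorithm is $o(n)$ if and only if its generalization gap vanishes and it asymptotically minimizes a regularized training error. The regularizer may be random and may depend on the supersample, but not on the train/test split. In particular, small $f$-CMI is *necessary* for an approximate regularized empirical risk minimizer to generalize, whatever the hypothesis class, the regularizer and the noise level. The bounds are non-asymptotic, and both directions have the optimal order. For general bounded losses, the sample-wise bound computed from noisy losses is within a factor of 10 of the generalization gap, up to the optimization error and $O(n^{-1/2})$. As a consequence, the generalization gaps of such classifiers are subadditive under arbitrary ensembling.

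## 1 Introduction

Information-theoretic generalization bounds state that an algorithm generalizes if it reveals little about its training set [21, 19]. When information is measured with the weights, the reverse implication fails. A model can store its training set in unused bits, and in some convex problems every accurate learner must reveal much of it [2].

Harutyunyan, Raginsky, Ver Steeg and Galstyan [10] proposed measuring information with predictions instead. Their $f$-CMI bound tracked the generalization gap of trained neural networks, although it was loose early in training. They bounded $f$-CMI for every algorithm over a VC class. They also showed that it is subadditive under ensembling, and noted that their argument does not cover the sample-wise quantity used in their experiments.

This raises a basic question: *is small information in predictions one possible reason for generalization, or does generalization require it?*

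For algorithms with zero training error, it is required [7]. Such an algorithm generalizes only if it is correct almost everywhere, so its predictions have little entropy. With label noise or a misspecified model, this argument is unavailable. A constant fraction of the predictions are wrong, and their locations could encode the whole training set. The generalization gap is a single number, in which overfitting on some examples can cancel underfitting on others.

We answer the question for binary classification. Let $\mathrm{gen}$ be the expected generalization gap, and let $\mathrm{opt}$ be the optimization error of the algorithm under the regularizer that describes it best. With $\Gamma=\mathrm{gen}+2\,\mathrm{opt}$ and $\mathsf h$ the binary entropy, we prove (Sec. 3) that

$$
\frac{\Gamma^2}{6}-\frac{\log 2n}{3n}\;\le\;\frac{f\text{-CMI}}{n}\;\le\;2\,\mathsf h\!\left(\frac{\Gamma}{2}+\frac1{\sqrt{8n}}\right).
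$$

Thus small information in predictions is equivalent to generalization together with implicit regularization. No assumption is made on capacity, stability or the data distribution. For real-valued losses, we prove converses for thresholded and for noisy observations.

In Sec. 4 we apply these results to ensembling, boosting and membership inference. In particular, we settle the sample-wise ensembling question. Subadditivity is false in general, but versions of it hold for approximate minimizers, and for arbitrary algorithms trained on independently chosen halves of the data.

## 2 Prediction-based generalization bounds

This section recalls the setting of [10] and compares it with a version in which the examples are not paired. Proofs are collected in Appendix A.

**Preliminaries.** Logarithms are natural, and $[n]=\{1,\dots,n\}$. We write $\mathsf h(p)=-p\log p-(1-p)\log(1-p)$ for $0\le p\le 1/2$, and $\mathsf h(p)=\log 2$ for $p>1/2$. This function is concave and non-decreasing. The letter $\sigma$ denotes a collection of independent uniform signs, independent of everything else. A random variable $X$ is $\kappa$-subgaussian if $\mathbb E e^{s(X-\mathbb EX)}\le e^{\kappa^2s^2/2}$ for all $s$. Spaces are standard Borel, and the maps considered are assumed measurable.

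**Lemma 1** ([21]; see also [10, Lemma 1])**.** *Let $\bar\Psi$ be an independent copy of $\Psi$. If $g(\phi,\bar\Psi)$ has mean zero and is $\kappa$-subgaussian for every $\phi$, then $|\mathbb E\,g(\Phi,\Psi)|\le\sqrt{2\kappa^2I(\Phi;\Psi)}$.*

### 2.1 Bounds with a paired supersample

A learning algorithm is a map $f:\mathcal Z^n\times\mathcal X\times\mathcal R\to\mathcal K$, where $\mathcal Z=\mathcal X\times\mathcal Y$. Its arguments are a training set, a test input and a random seed. The loss is $\ell:\mathcal K\times\mathcal Y\to[0,1]$. *Binary classification* means $\mathcal K=\mathcal Y=\{0,1\}$ with the 0-1 loss.

We make two standing assumptions.

- The prediction set $\mathcal K$ is finite. No bound depends on its size, so scores of any finite precision are covered.
- The law of $f(z,\cdot,R)$ does not depend on the order of $z$. This holds for every method that first shuffles its training set.

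Let $\tilde Z\sim\mathcal D^{n\times2}$, $S\sim\mathrm{Uniform}(\{0,1\}^n)$ and $R$ be independent. The training set is $\tilde Z_S=(\tilde Z_{i,S_i})_{i=1}^n$. Let $\tilde F$ and $\tilde\Lambda$ be the $n\times2$ tables of predictions and losses on $\tilde Z$. The expected generalization gap is

$$
\mathrm{gen}(f)=\frac1n\sum_{i=1}^n\mathbb E\big[\tilde\Lambda_{i,1-S_i}-\tilde\Lambda_{i,S_i}\big].
$$

Following [10, 19], define

$$
\begin{aligned}
f\text{-CMI}(f)&=I(\tilde F;S\mid\tilde Z), \qquad \mathrm{eCMI}(f)=I(\tilde\Lambda;S\mid\tilde Z),\\
I_i(f,\tilde z)&=I(\tilde F_i;S_i\mid\tilde Z=\tilde z).
\end{aligned}
$$

By data processing, $\mathrm{eCMI}(f)\le f\text{-CMI}(f)$. They are equal in binary classification.

**Theorem 2.1** (Corollaries 1 and 2 and Proposition 3 of [10])**.**

$$
|\mathrm{gen}(f)|\le\frac1n\sum_{i=1}^n\mathbb E\sqrt{2I_i(f,\tilde Z)}\le\sqrt{\frac2n\,f\text{-CMI}(f)}.
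$$

### 2.2 Forgetting the pairs

Put $N=2n$, and let $\pi:[n]\times\{0,1\}\to[N]$ be an independent uniform bijection. The *pool* $P\in\mathcal Z^N$ and the *loss vector* $\Lambda\in[0,1]^N$ are defined by

$$
P_{\pi(i,j)}=\tilde Z_{i,j},\qquad \Lambda_{\pi(i,j)}=\tilde\Lambda_{i,j}.
$$

The *split* $\eta\in\{-1,1\}^N$ equals $-1$ at the training positions and $+1$ elsewhere. It is uniform among sign vectors with sum zero. The pool is independent of $(\pi,S)$, and hence of $\eta$. By order invariance,

$$
\Lambda\ \text{ is conditionally independent of }(\pi,S)\text{ given }(P,\eta). \tag{1}
$$

The training risk of a loss vector $\lambda$ and the generalization gap become

$$
L_\eta(\lambda)=\frac1N\langle\mathbf 1-\eta,\lambda\rangle,\qquad \mathrm{gen}(f)=\frac2N\,\mathbb E\langle\eta,\Lambda\rangle .
$$

Forgetting the pairs changes the information by at most a constant factor and a logarithmic term.

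**Proposition 1.** $\ \mathrm{eCMI}(f)\le I(\Lambda;\eta\mid P)\le3\,\mathrm{eCMI}(f)+\log 2n.$

## 3 A characterization of functional conditional mutual information

A black-box algorithm does not come with a training objective. We therefore ask how well its outputs can be described as minimizers of one. Let $\mathcal V\subset[0,1]^N$ be the finite set of loss vectors obtained by assigning arbitrary predictions to the examples of the pool.

**Definition 3.1.** A *regularizer* is a random function $\Omega:\mathcal V\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$ and jointly distributed with $(P,\eta,\Lambda)$, such that $(P,\Omega)$ is independent of $\eta$. The *implicit optimization error* of $f$ is

$$
\mathrm{opt}(f)=\inf_\Omega\ \mathbb E\Big[L_\eta(\Lambda)+\Omega(\Lambda)-\min_{\lambda\in\mathcal V}\big(L_\eta(\lambda)+\Omega(\lambda)\big)\Big].
$$

We write

$$
\Gamma(f)=\mathrm{gen}(f)+2\,\mathrm{opt}(f),\qquad \bar\Gamma(f)=\Gamma(f)+\frac1{\sqrt{2n}}.
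$$

Standard training methods fit this definition. In the next statement, $w$ ranges over an arbitrary family of predictors, and $\mathcal L_{\rm emp}(w)$ is its training risk.

**Proposition 2.**

*(a) Suppose $f$ predicts with $W=A(\tilde Z_S,R)$. Let $\Omega_0(w,R)$ be bounded below in $w$, and suppose that*

$$
\mathbb E\Big[\mathcal L_{\rm emp}(W)+\Omega_0(W,R)-\inf_w\big(\mathcal L_{\rm emp}(w)+\Omega_0(w,R)\big)\Big]\le\varepsilon. \tag{2}
$$

*Then $\mathrm{opt}(f)\le\varepsilon$.*

*(b) Suppose $W$ is drawn from the Gibbs distribution proportional to $e^{-\beta\mathcal L_{\rm emp}(w)}q(dw)$, for any prior $q$ and any $\beta>0$. Then $\mathrm{opt}(f)=0$.*

The algorithm need not know $\Omega_0$, which may also depend on $\mathcal D$. The following is our main result.

**Theorem 3.1.** *For every algorithm and distribution,*

$$
|\mathrm{gen}(f)|\le\Gamma(f)\le\sqrt{\frac{6\,\mathrm{eCMI}(f)+2\log 2n}{n}}. \tag{3}
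$$

*If the loss takes values in $\{0,1\}$, then conversely*

$$
\mathrm{eCMI}(f)\le2n\,\mathsf h\big(\bar\Gamma(f)/2\big). \tag{4}
$$

The theorem covers multiclass classification through eCMI. With two classes it concerns the predictions themselves.

**Corollary 1.** *For any sequence of binary classification algorithms $f_n$ and distributions $\mathcal D_n$,*

$$
f\text{-CMI}(f_n)=o(n)\quad\Longleftrightarrow\quad \mathrm{gen}(f_n)\to0\ \text{ and }\ \mathrm{opt}(f_n)\to0 .
$$

**Corollary 2.** *Every binary classification algorithm satisfying (2) obeys*

$$
\frac{\mathrm{gen}(f)^2}{2}\le\frac{f\text{-CMI}(f)}n\le2\,\mathsf h\!\left(\frac{\mathrm{gen}(f)}2+\varepsilon+\frac1{\sqrt{8n}}\right). \tag{5}
$$

*The same holds with $\varepsilon=0$ for every Gibbs algorithm.*

Consequently, whenever an asymptotically exact regularized minimizer generalizes, the bounds of Theorem 2.1 tend to zero. The hypothesis class may have infinite VC dimension, the training error may stay bounded away from zero, and $\varepsilon$ may vanish arbitrarily slowly.

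To see why (4) holds, observe that a minimizer selects the loss vector most correlated with the split, after a penalty. Its gap therefore controls a penalized Rademacher complexity. That complexity is the regret of a sequential forecaster, which can guess the entries of $\Lambda$ one at a time with few mistakes. A sequence that can be guessed in this way has small entropy.

Neither side of (5) can be improved in order.

**Proposition 3.** *There are deterministic exact empirical risk minimizers for binary classification with the following properties.*

*(a) For any fixed $p\in(0,1/2)$, $\mathrm{gen}(f_n)\to p$ and*

$$
\liminf_n \frac{f\text{-CMI}(f_n)}n\ge\min\{\log2,\ \mathsf h(p)+p\log2\}.
$$

*(b) For any $d\in[n]$, $\mathrm{gen}(f)\ge\frac14\sqrt{d/n}$ and $f\text{-CMI}(f)\le d\log2$.*

Since $\mathsf h(p)+p\log2=2\mathsf h(p/2)-O(p^2)$, part (a) shows that the leading constant in (4) is optimal.

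**Remark 1.** The regularizer constructed in the proof of (3) depends on the labeled pool, just as $f$-CMI is conditioned on the labeled supersample. We do not claim that it is simple or computable from the training set. Nor do we claim that gradient descent on a non-convex objective always has small $\mathrm{opt}$. Corollary 1 says that this is exactly what must hold, in addition to generalization, for $f$-CMI to be sublinear.

**Real-valued losses.** For exact real-valued losses no converse is possible. A ridge-regularized minimizer can have gap $O(1/n)$ while its losses reveal $\Omega(n)$ nats [23]. We show that such information disappears when the losses are observed at a fixed resolution.

Given everything else, let the entries of $\tilde B$ be independent bits with

$$
\Pr(\tilde B_{i,j}=1)=\tfrac14+\tfrac12\tilde\Lambda_{i,j}.
$$

In binary classification, this amounts to flipping each prediction with probability $1/4$. As in [19, 10], the noise is added only for the analysis. It halves the gap, so the corresponding sample-wise bound is

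$$
\mathrm{SB}(f)=\frac1n\sum_{i=1}^n\mathbb E_{\tilde z\sim\tilde Z}\sqrt{8\,I(\tilde B_i;S_i\mid\tilde Z=\tilde z)} .
$$

**Theorem 3.2.** *For every algorithm, distribution and loss with values in $[0,1]$:*

*(a) $\ |\mathrm{gen}(f)|\le\mathrm{SB}(f)\le10\,\bar\Gamma(f)$.*

*(b) $\ I(\tilde B;S\mid\tilde Z)\le2n\,\bar\Gamma(f)$.*

*(c) Fix a threshold $\tau$ and a margin $\gamma>0$. Let $\tilde\Theta_{i,j}=\mathbf 1\{\tilde\Lambda_{i,j}>\tau\}$, and let $M_\gamma$ be the expected fraction of entries with $|\tilde\Lambda_{i,j}-\tau|<\gamma$. Then*

$$
I(\tilde\Theta;S\mid\tilde Z)\le2n\,\mathsf h\!\left(\frac{\bar\Gamma(f)}{2\gamma}+M_\gamma\right).
$$

By part (a), the noisy sample-wise bound can greatly exceed both the gap and $n^{-1/2}$ only when the optimization error is large. This agrees qualitatively with the early-training behavior reported in [10], although the bound plotted there has no added noise.

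Part (c) applies to binary classifiers trained with a bounded surrogate loss, such as a clipped logistic loss. If $\tau$ is the loss at margin zero, then $\tilde\Theta$ records the classification errors, and (c) bounds the $f$-CMI of the predicted labels.

## 4 Applications

Except in Theorem 4.2, this section concerns binary classification.

### 4.1 Ensembling algorithms

Let $f_1,\dots,f_k$ have independent seeds. An aggregator $g:\mathcal K^k\to\mathcal K$ combines their predictions at each input. The full $f$-CMI is subadditive under this operation [10]. For sample-wise information, subadditivity fails completely.

**Proposition 4.** *There are a distribution and deterministic algorithms $f_1,f_2$ with $\mathrm{gen}(f_j)=0$ and $\mathbb E\,I_i(f_j,\tilde Z)\le2^{1-n}\log2$ for all $i,j$, such that $\mathrm{gen}(f_1\oplus f_2)=1$.*

The optimization error accounts for all such examples. We also allow the aggregator to be fitted on the same training set, as in stacking without a holdout set.

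**Theorem 4.1.** *Let $f=\hat g(f_1,\dots,f_k)$, where $\hat g$ is selected from a fixed finite family $\mathcal G$ by any rule. Then*

$$
|\mathrm{gen}(f)|\le\Gamma(f)\le\sum_{j=1}^k\big(\mathrm{gen}(f_j)+2\,\mathrm{opt}(f_j)\big)+\frac{k+1}{\sqrt{2n}}+2\sqrt{\frac{\log|\mathcal G|}{n}} .
$$

The coefficient of the gaps is optimal. To see this, take all labels to be zero and take the OR of interpolating classifiers with disjoint error regions.

For a fixed aggregator, Theorems 3.2(a) and 4.1 give the sample-wise inequality

$$
\mathrm{SB}(f)\le10\sum_{j=1}^k\big(\mathrm{SB}(f_j)+2\,\mathrm{opt}(f_j)\big)+\frac{10(k+2)}{\sqrt{2n}} .
$$

If the members are trained on independently chosen halves, no optimization assumption is needed.

**Theorem 4.2.** *Let the loss take values in $[0,1]$, and let $f_1,\dots,f_k$ be arbitrary. Regard all of $\tilde Z$ as the training set. Train $f_j$ on $\tilde Z_{S^j}$, where $S^1,\dots,S^k$ are independent and uniform, and combine the predictions with a fixed aggregator. The expected generalization gap of this ensemble is at most*

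$$
\frac1n\sum_{i=1}^n\mathbb E\sqrt{2\sum_{j=1}^kI_i(f_j,\tilde Z)}
$$

*in absolute value.*

### 4.2 Boosting

In boosting, the objective of each round depends on the earlier rounds, and hence on the split. Control of the joint entropy lets us handle this dependence.

In round $j$, an example $z$ has weight $\omega_j\in[c,1]$, where $c>0$. The weight is a fixed function of $z$ and of the earlier predictions at $z$. Exponential reweighting with a fixed step size is an example. The round minimizes the weighted training error plus a fixed regularizer that is bounded below, over an arbitrary class, with expected optimization error $\varepsilon_j$. Let $g_j$ be its expected generalization gap for the weighted loss. Every round uses the same training set.

**Theorem 4.3.** *Put $e_0=0$ and*

$$
e_j=e_{j-1}+\mathsf h\!\left(\frac1c\Big[\frac{g_j}2+\varepsilon_j+\sqrt{e_{j-1}}+\frac1{\sqrt{8n}}\Big]\right).
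$$

*Every fixed aggregation $f$ of the first $k$ classifiers satisfies $f\text{-CMI}(f)\le2ne_k$ and $|\mathrm{gen}(f)|\le2\sqrt{e_k}$.*

For fixed $k$ and $c$, the ensemble therefore generalizes whenever all $g_j$ and $\varepsilon_j$ tend to zero. The bound deteriorates quickly with $k$, and we do not claim that this dependence is optimal.

### 4.3 Membership inference

An attack assigns to each position $t$ a probability $\psi_t$ of declaring $P_t$ a training example. Its *advantage* is its true positive rate minus its false positive rate, namely $-\frac1n\mathbb E\langle\eta,\psi\rangle$. Declaring exactly the correctly classified examples to be members has advantage $\mathrm{gen}(f)$ [22].

**Theorem 4.4.** *Let the attacker know $\mathcal D$, the algorithm and the labeled pool.*

*(a) If $\psi_t$ uses the trained model only through its prediction at $P_t$, the advantage is at most $\Gamma(f)+\sqrt{2/n}$.*

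*(b) If $\psi_t$ may use its predictions on the whole pool, the advantage is at most $2\sqrt{\mathsf h(\bar\Gamma(f)/2)}$.*

For exact regularized minimizers and Gibbs algorithms, the elementary attack is thus optimal in class (a), up to $\sqrt{2/n}$. This class includes attacks calibrated separately for each example with unlimited shadow models. Queries outside the pool are not covered.

## 5 Related Work

The closest result is that of Haghifam, Dziugaite, Moran and Roy [7], who show that an interpolating algorithm has vanishing risk exactly when its eCMI is sublinear. Leave-one-out and loss-difference variants also determine the risk of interpolating algorithms [8, 20]. For Gibbs algorithms, Aminian et al. [1] express the gap as a symmetrized KL information divided by $\beta$. This gives a converse when $\beta=O(n)$, whereas (5) is uniform in $\beta$. Hanneke and Wang [9] construct majority votes with optimal eCMI for realizable VC learning. Theorem 3.1 concerns the given algorithm, at any noise level.

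Yueksel [23] proves that accuracy can force linear information into exact loss differences. He also shows that added noise restores the correct order of the bound for a family of regularized linear problems. Theorem 3.2 gives a converse with noise for all bounded losses.

Mukherjee et al. [16] relate generalization of empirical risk minimization to leave-one-out stability. That argument compares two nearby minimizers, and it does not bound the joint information in their predictions. Limits of explanations based on implicit regularization are studied in [5]. Failure of composition for post hoc generalization is shown in [17].

Several ingredients of our proofs are known. The forecaster is the minimax strategy for static experts of Cesa-Bianchi et al. [4], with a penalty as in offset Rademacher complexity [13]. The contraction lemma is a variant of Maurer's [15]. Relations between Gaussian width and entropy appear in the work of Eldan [6] and Liu [14]. The regularizer in the proof of (3) combines an exchangeable prior [3] with Gumbel perturbations [11], in the spirit of the Poisson functional representation [12]. The telescoping step in Proposition 1 is the conditioning argument used in [18].

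## A Additional statements and proofs

For a finite set $\mathcal V\subset[0,1]^N$ and a function $\Delta:\mathcal V\to\mathbb R\cup\{+\infty\}$ that is not identically $+\infty$, define

$$
\Delta^*(u)=\max_{\lambda\in\mathcal V}\Big[\frac1N\langle u,\lambda\rangle-\Delta(\lambda)\Big].
$$

In Lemmas 2 and 3, $\Delta$ is deterministic.

**Fact 1** (Gumbel-max identity; see [11])**.** *Let $G_\lambda$ be finitely many independent standard Gumbel variables, shifted to have mean zero. The maximizer of $c_\lambda+G_\lambda$ has law proportional to $e^{c_\lambda}$, and $\mathbb E\max_\lambda(c_\lambda+G_\lambda)=\log\sum_\lambda e^{c_\lambda}$.*

**Lemma 2.** *The variable $\Delta^*(\eta)$ is $\frac1{2\sqrt n}$-subgaussian, and*

$$
|\mathbb E\Delta^*(\eta)-\mathbb E\Delta^*(\sigma)|<\frac1{\sqrt{8n}}.
$$

*Proof.* Exchanging a plus and a minus in $\eta$ changes $\Delta^*(\eta)$ by at most $2/N=1/n$. Reveal the $n$ plus positions in random order. Two possible values of the next position can be coupled by transposing them, so that the final splits differ by at most one exchange. Each Doob martingale increment therefore has conditional range at most $1/n$. Hoeffding's lemma bounds the centered moment generating function by $e^{s^2/(8n)}$.

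For the second claim, let $D=\sum_t\sigma_t$. Obtain $\eta'$ from $\sigma$ by flipping $|D|/2$ uniformly chosen signs of the majority type. Then $\eta'$ has the law of $\eta$, and for every $\lambda\in[0,1]^N$,

$$
-D_-\le\langle\sigma-\eta',\lambda\rangle\le D_+,
$$

where $D_\pm$ are the positive and negative parts of $D$. Finally, $\mathbb ED_\pm=\frac12\mathbb E|D|<\frac12\sqrt N$. The inequality is strict because $|D|$ is not constant. ∎

**Lemma 3.** *There are functions $a_t=a_t(u_1,\dots,u_{t-1})\in[0,\max_{\lambda\in\mathcal V}\lambda_t]$ such that, for all $u\in[-1,1]^N$ and $\lambda\in\mathcal V$,*

$$
\frac1N\sum_{t=1}^Nu_t(\lambda_t-a_t)\le\Delta(\lambda)+\mathbb E\Delta^*(\sigma).
$$

*Proof.* Let $V_t=N\,\mathbb E\Delta^*(u_1,\dots,u_t,\sigma_{t+1},\dots,\sigma_N)$. As a function of $u_t$, it is convex, with slopes in $[0,\max_\lambda\lambda_t]$. Put $a_t=\frac12(V_t(1)-V_t(-1))$.

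Since $V_{t-1}=\frac12(V_t(1)+V_t(-1))$, convexity gives $V_t(u_t)\le V_{t-1}+u_ta_t$. Summing over $t$,

$$
\langle u,\lambda\rangle-N\Delta(\lambda)\le V_N\le V_0+\sum_tu_ta_t. \qquad ∎
$$

**Lemma 4.** *Let $\theta$ range over a finite set, with $x_t(\theta)\in\mathbb R^k$ and $C(\theta)\in\mathbb R$. Suppose each $\psi_t$ is $L$-Lipschitz in the sup norm on the range of $x_t$. Then*

$$
\mathbb E\max_\theta\Big[\sum_t\sigma_t\psi_t(x_t(\theta))+C(\theta)\Big]\le\mathbb E\max_\theta\Big[L\sum_{t,j}\sigma_{tj}x_{tj}(\theta)+C(\theta)\Big].
$$

*Proof.* It suffices to replace one summand, conditioning on the other signs and absorbing their terms into $C$. Use primes for values at $\theta'$. Jensen's inequality gives $\|v\|_\infty\le\mathbb E|\langle\sigma,v\rangle|$. The left side is therefore

$$
\tfrac12\max_{\theta,\theta'}[\psi(x)-\psi(x')+C+C']\le\tfrac12\,\mathbb E\max_{\theta,\theta'}\big[L|\langle\sigma,x-x'\rangle|+C+C'\big].
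$$

The absolute value can be dropped by symmetry in $\theta,\theta'$. The maximum then splits into two maxima with the same expectation, which gives the right side. ∎

**Lemma 5.** *With the infimum taken over all regularizers $\Delta$,*

$$
\Gamma(f)=2\inf_\Delta\mathbb E\big[\Delta(\Lambda)+\Delta^*(\eta)\big]. \tag{6}
$$

*Moreover, there is a regularizer $\Delta$ with $\min\Delta=0$ such that $(P,\Delta)$ is independent of $(\pi,S)$ and*

$$
\mathbb E\big[\Delta(\Lambda)+\Delta^*(\sigma)\big]\le\bar\Gamma(f)/2. \tag{7}
$$

*Proof.* The substitution $\Delta(\lambda)=\Omega(\lambda)+\langle\mathbf 1,\lambda\rangle/N$ is a bijection on regularizers. It turns the expression inside the expectation in Definition 3.1 into

$$
\Delta(\Lambda)+\Delta^*(\eta)-\frac1N\langle\eta,\Lambda\rangle.
$$

The subtracted term has mean $\mathrm{gen}(f)/2$, which proves (6).

Adding a constant to $\Delta$ does not change $\Delta(\Lambda)+\Delta^*(u)$. We may therefore assume $\min\Delta=0$, which makes $\Delta^*$ bounded on $[-1,1]^N$. Apply Lemma 2 conditionally on $(P,\Delta)$. The slack in its strict inequality depends only on $n$, so any $\Delta$ close enough to the infimum satisfies (7).

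Finally, draw $\Delta$ from its conditional law given $(P,\eta,\Lambda)$, using fresh randomness. By (1), its law given $(P,\pi,S)$ is its law given $(P,\eta)$. That law depends only on $P$. ∎

### A.1 Proof of Proposition 1

By independence of $\pi$ and by (1),

$$
\mathrm{eCMI}(f)=I(\Lambda;S\mid P,\pi)\le I(\Lambda;\pi,S\mid P)=I(\Lambda;\eta\mid P).
$$

For the other direction, let $T_i=\pi(i,S_i)$ and $T_i'=\pi(i,1-S_i)$ be the training and test positions of pair $i$. Put $C_i=(P,T_{<i},T'_{<i})$. Given $(P,\eta,\Lambda)$, the sequences $T$ and $T'$ are independent uniform orderings of the training and test positions. The chain rule gives

$$
\begin{aligned}
I(\Lambda;\eta\mid P)&=\sum_iI(\Lambda;T_i,T_i'\mid C_i)\\
&\le\sum_i\Big[I(\Lambda;T_i\mid C_i)+I(\Lambda;T_i'\mid C_i)+I(T_i;T_i'\mid\Lambda,C_i)\Big].
\end{aligned}\tag{8}
$$

By exchangeability of $T_i',\dots,T_n'$,

$$
I(T_i;T_i'\mid\Lambda,C_i)=I(T_i;T_n'\mid\Lambda,C_i)\le I(T_i,T_i';T_n'\mid\Lambda,C_i).
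$$

By the chain rule, these terms sum to at most $H(T_n')=\log N$.

Fix $i$, and let $r=n-i+1$. For each of the $2r$ positions $t$ not listed in $C_i$, put $m_t=-\mathbb E[\eta_t\mid\Lambda,C_i]$. These numbers sum to zero. Put $s_i=\frac1{2r}\sum_tm_t^2$. We have

$$
\Pr(T_i=t\mid\Lambda,C_i)=\frac{1+m_t}{2r},\qquad\Pr(T_i'=t\mid\Lambda,C_i)=\frac{1-m_t}{2r}. \tag{9}
$$

Given $C_i$ alone, both laws are uniform. We use the elementary inequalities

$$
m^2\le(1+m)\log(1+m)+(1-m)\log(1-m)\le(2\log2)\,m^2, \tag{10}
$$

valid for $|m|\le1$. They hold because the middle expression is a power series in $m^2$ with nonnegative coefficients, first term $m^2$, and value $2\log2$ at $m=1$. Hence

$$
I(\Lambda;T_i\mid C_i)+I(\Lambda;T_i'\mid C_i)\le(2\log2)\,\mathbb Es_i. \tag{11}
$$

Now let $\phi=\frac12(m_{\pi(i,0)}-m_{\pi(i,1)})$, which is a function of $(\Lambda,P,\pi,S_{<i})$. By (9),

$$
\mathbb E[(1-2S_i)\phi]=\tfrac12\mathbb E[m_{T_i}-m_{T_i'}]=\mathbb Es_i,\qquad
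\mathbb E\phi^2\le\tfrac12\mathbb E[m_{T_i}^2+m_{T_i'}^2]=\mathbb Es_i .
$$

The bit $S_i$ is uniform given $(P,\pi,S_{<i})$. The Donsker–Varadhan inequality for its posterior, together with $\log\cosh\phi\le\phi^2/2$, gives

$$
I(\Lambda;S_i\mid P,\pi,S_{<i})\ge\mathbb E\big[(1-2S_i)\phi-\log\cosh\phi\big]\ge\tfrac12\mathbb Es_i .
$$

Thus $\sum_i\mathbb Es_i\le2\,\mathrm{eCMI}(f)$. Substitute this into (8) and (11), and use $4\log2<3$. ∎

### A.2 Proof of Proposition 2

(a) Let $\Omega(\lambda)$ be the infimum of $\Omega_0(w,R)$ over predictors $w$ whose loss vector on $P$ is $\lambda$, with $\inf\emptyset=+\infty$. It is a function of $(P,R)$, so it is a regularizer. The two objectives have the same infimum, and $\Omega(\Lambda)\le\Omega_0(W,R)$.

(b) Let $q_P$ be the law of the loss vector on $P$ under the prior. Put

$$
\Omega(\lambda)=-\frac{\log q_P(\lambda)+G_\lambda}{\beta},
$$

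with $G$ as in Fact 1 and independent of $(P,\eta)$. Given $(P,\eta)$, the minimizer of $L_\eta+\Omega$ has law proportional to $q_Pe^{-\beta L_\eta}$. This is the conditional law of $\Lambda$, so we may couple the two to be equal. ∎

### A.3 Proof of Theorem 3.1 and its corollaries

**The first inequality in (3).** Let $\Delta$ be a regularizer with minimum zero. For either choice of sign,

$$
\pm\frac1N\langle\eta,\Lambda\rangle\le\Delta(\Lambda)+\Delta^*(\pm\eta).
$$

Given $(P,\Delta)$, the vectors $\eta$ and $-\eta$ have the same law. Take expectations and apply (6).

**The second inequality in (3).** Let $Q$ be the law of $\Lambda$ given $P$, and let $Q_\eta$ be its law given $(P,\eta)$. By Fact 1, we may realize $\Lambda$ as the maximizer of $\log Q_\eta(\lambda)+G_\lambda$, with $G$ independent of $(P,\eta)$. The same fact gives

$$
\mathbb E[\log Q_\eta(\Lambda)+G_\Lambda]=0.
$$

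For $s>0$, define the regularizer $\Delta(\lambda)=-(\log Q(\lambda)+G_\lambda)/s$. Then

$$
\mathbb E\Delta(\Lambda)=\frac1s\,\mathbb E\log\frac{Q_\eta(\Lambda)}{Q(\Lambda)}=\frac{I(\Lambda;\eta\mid P)}s .
$$

By Fact 1, Jensen's inequality, and Lemma 2 applied to one-point sets,

$$
\mathbb E\Delta^*(\eta)=\frac1s\,\mathbb E\log\sum_\lambda Q(\lambda)e^{s\langle\eta,\lambda\rangle/N}\le\frac s{8n}.
$$

Optimizing over $s$ in (6) yields $\Gamma(f)\le\sqrt{2I(\Lambda;\eta\mid P)/n}$. Proposition 1 completes the proof of (3).

**Inequality (4).** Take $\Delta$ from (7). Let $U$ be obtained from $\Lambda$ by an entrywise map, possibly using fresh noise, and let $\tilde U$ be the corresponding table. The first step of A.1 applies to $U$. Since $\Delta$ is independent of $\eta$ given $P$,

$$
I(\tilde U;S\mid\tilde Z)\le I(U;\eta\mid P)\le I(U;\eta\mid P,\Delta). \tag{12}
$$

In particular, $\mathrm{eCMI}(f)\le H(\Lambda\mid P,\Delta)$.

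Run the forecaster of Lemma 3 with $u_t=2\Lambda_t-1$. Then $a_t$ is a function of $(\Lambda_{<t},P,\Delta)$, and $u_t(\Lambda_t-a_t)=|\Lambda_t-a_t|$. By (7),

$$
\frac1N\sum_t\mathbb E|\Lambda_t-a_t|\le\bar\Gamma(f)/2 .
$$

A bit with mean $p$ has expected distance at least $\min(p,1-p)$ from any fixed $a\in[0,1]$. Its entropy is $\mathsf h(\min(p,1-p))$. Apply this conditionally on $(\Lambda_{<t},P,\Delta)$. The chain rule, with concavity and monotonicity of $\mathsf h$, gives

$$
H(\Lambda\mid P,\Delta)\le\sum_t\mathsf h\big(\mathbb E|\Lambda_t-a_t|\big)\le N\,\mathsf h\big(\bar\Gamma(f)/2\big). \tag{13}
$$

**The corollaries.** In binary classification, (3) and (4) show that $f\text{-CMI}=o(n)$ if and only if $\Gamma\to0$. Since $|\mathrm{gen}|\le\Gamma=\mathrm{gen}+2\,\mathrm{opt}$, this proves Corollary 1. Corollary 2 follows from (4), Proposition 2 and Theorem 2.1. ∎

### A.4 Proof of Proposition 3

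(a) Let all labels be zero. An input consists of a uniform identifier in $[n^3]$ and independent Bernoulli$(p)$ bits $(\xi_A)_{A\subseteq[n^3]}$. Let $A$ be the set of training identifiers. The algorithm predicts zero on inputs whose identifier is in $A$, and predicts $\xi_A$ otherwise. Its training error is zero, and its gap is $p(1-n^{-3})^n\to p$.

With probability at least $1-2/n$, all $2n$ identifiers are distinct. Condition on such identifiers. The prediction tables $\tilde F^s$ for the $2^n$ selections $s$ use different bits, so they are independent.

Suppose $\tilde F^S$ contains $K$ ones. A different selection can give the same table only if it agrees with $S$ on those $K$ pairs. It then does so with probability $p^K(1-p)^{n-K}$. Consequently,

$$
\mathbb E\Big[2^{-n}\,\#\{s:\tilde F^s=\tilde F^S\}\ \Big|\ S,\tilde F^S\Big]\le2^{-n}+(p/2)^K(1-p)^{n-K}.
$$

The algorithm is deterministic, so its $f$-CMI is $H(\tilde F\mid\tilde Z)$. By Jensen's inequality, the conditional entropy for these identifiers is at least

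$$
-\mathbb E\log\big(2^{-n}+(p/2)^K(1-p)^{n-K}\big).
$$

Here $K\sim\mathrm{Binomial}(n,p)$. Divide by $n$ and apply the law of large numbers and bounded convergence.

(b) Let $X$ be uniform on $[d]$, and let the label be an independent fair bit. Predict the majority training label at each input, breaking ties toward zero. There are $2^d$ possible predictors, so $f\text{-CMI}(f)\le d\log2$.

Let $D$ be the number of training ones minus the number of training zeros at a fixed input. Then $\mathrm{gen}(f)=\frac d{2n}\mathbb E|D|$. With $v=n/d\ge1$, we have $\mathbb ED^2=v$ and $\mathbb ED^4\le v+3v^2\le4v^2$. Hölder's inequality gives

$$
\mathbb E|D|\ge\frac{(\mathbb ED^2)^{3/2}}{(\mathbb ED^4)^{1/2}}\ge\frac{\sqrt v}2. \qquad ∎
$$

### A.5 Proof of Theorem 3.2

Take $\Delta$ from (7) throughout.

**Part (a).** For fixed bits $(b_0,b_1)$, the variable $b_{1-S_i}-b_{S_i}$ is centered and $1$-subgaussian. The average of $\tilde B_{i,1-S_i}-\tilde B_{i,S_i}$ over $i$ has mean $\mathrm{gen}(f)/2$. Applying Lemma 1 at each $\tilde z$ gives $|\mathrm{gen}(f)|\le\mathrm{SB}(f)$.

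For the upper bound, fix $\tilde z$ and $i$. Put $\epsilon_i=2S_i-1$ and $x_j=\tilde\Lambda_{i,j}-\frac12$, and define

$$
\alpha_i=\mathbb E\big[\epsilon_i\,(x_0,\,x_1,\,x_0x_1)\mid\tilde Z=\tilde z\big]\in\mathbb R^3 .
$$

Encode $\tilde B_i$ as $b\in\{-1,1\}^2$. Given the losses, its probability is

$$
\tfrac14(1+b_0x_0)(1+b_1x_1)\ge\tfrac1{16}.
$$

Its two laws given $S_i$ therefore have the form $\bar q\pm d$, where

$$
\bar q(b)\ge\tfrac1{16},\qquad d(b)=\tfrac14\langle(b_0,b_1,b_0b_1),\alpha_i\rangle .
$$

Bounding KL divergence by $\chi^2$ divergence,

$$
I(\tilde B_i;S_i\mid\tilde Z=\tilde z)\le\sum_b\frac{d(b)^2}{\bar q(b)}\le4\|\alpha_i\|_2^2. \tag{14}
$$

Choose a unit vector $c_i$, depending only on $\tilde z$, with $\langle c_i,\alpha_i\rangle=\|\alpha_i\|_2$. Regard $\psi_i=\langle c_i,(x_0,x_1,x_0x_1)\rangle$ as a function of the two losses in pair $i$. Its gradient has $\ell_1$ norm at most $\|c_i\|_1\le\sqrt3$, so it is $\sqrt3$-Lipschitz in the sup norm.

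Given $(P,\pi,\Delta)$, the functions $\psi_i$ are fixed and the signs $\epsilon_i$ are independent and uniform. The pairs partition $[N]$, so Lemma 4 gives

$$
\begin{aligned}
\frac1N\sum_i\mathbb E\|\alpha_i\|_2
&=\frac1N\,\mathbb E\sum_i\epsilon_i\psi_i(\Lambda)\\
&\le\sqrt3\,\mathbb E\Delta(\Lambda)+\mathbb E\max_\lambda\Big[\frac1N\sum_i\epsilon_i\psi_i(\lambda)-\sqrt3\,\Delta(\lambda)\Big]\\
&\le\sqrt3\,\mathbb E[\Delta(\Lambda)+\Delta^*(\sigma)]\le\frac{\sqrt3}2\bar\Gamma(f).
\end{aligned}
$$

Together with (14), this yields $\mathrm{SB}(f)\le\sqrt{96}\,\bar\Gamma(f)\le10\,\bar\Gamma(f)$.

**Part (b).** Let $\varphi_b(a)$ be the negative log-probability of $b$ under Bernoulli$(\frac14+\frac a2)$. On $[0,1]$ it is convex, with $|\varphi_b'|\le2$. Let $B$ be $\tilde B$ in pool order, and run Lemma 3 with $u_t=-\varphi'_{B_t}(a_t)/2$. By convexity,

$$
\varphi_{B_t}(a_t)-\varphi_{B_t}(\Lambda_t)\le2u_t(\Lambda_t-a_t).
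$$

Each $a_t$ depends only on $(B_{<t},P,\Delta)$. Hence $q(B)=\exp(-\sum_t\varphi_{B_t}(a_t))$ is a probability distribution for each $(P,\Delta)$. By (12), data processing and the variational upper bound on mutual information,

$$
I(\tilde B;S\mid\tilde Z)\le I(B;\Lambda\mid P,\Delta)\le\mathbb E\log\frac{\Pr(B\mid\Lambda)}{q(B)}\le N\,\bar\Gamma(f).
$$

The last step uses Lemma 3 and (7).

**Part (c).** Let $\Theta$ be $\tilde\Theta$ in pool order. Guess $\hat\Theta_t=\mathbf 1\{a_t>\tau\}$, and run Lemma 3 with $u_t=\Theta_t-\hat\Theta_t$. The guess depends only on $(\Theta_{<t},P,\Delta)$.

On a mistake, $\tau$ lies between $a_t$ and $\Lambda_t$. Thus, for every $t$,

$$
u_t(\Lambda_t-a_t)\ge|u_t|\,|\Lambda_t-\tau| .
$$

By (7), the expected fraction of mistakes is at most $\bar\Gamma(f)/(2\gamma)+M_\gamma$. Apply (12) and the entropy argument in (13). ∎

### A.6 Proof of Proposition 4

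Let $X$ be uniform on $[0,1]$, and let $Y=0$. Let $b$ be the parity of the number of training inputs in $[0,1/2]$. Define

$$
f_1(x)=b,\qquad f_2(x)=b\oplus\mathbf 1\{x\text{ is not a training input}\}.
$$

Both have expected training and test error $1/2$. Their XOR has training error zero and test error one.

Fix $i$. With probability $1-2^{1-n}$, some other pair has exactly one input in $[0,1/2]$. For such a supersample, $b$ is uniform and independent of $S_i$. The predictions on pair $i$ are then uniform on $\{00,11\}$ for $f_1$ and on $\{01,10\}$ for $f_2$, whatever the value of $S_i$. The information is therefore zero. On all other supersamples it is at most $\log2$. ∎

### A.7 Proof of Theorem 4.1

The loss vectors $\Lambda^1,\dots,\Lambda^k$ of the members are independent given $(P,\eta)$. Draw a regularizer $\Delta_j$ satisfying (7) for each member, using independent fresh randomness. Given $(P,\eta)$, these regularizers are independent, and their laws do not depend on $\eta$. Thus $(P,\Delta_1,\dots,\Delta_k)$ is independent of $\eta$.

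Given the label, a binary loss determines the prediction. The loss of aggregator $g$ at position $t$ is therefore a function $\psi_t^g(\lambda_t^1,\dots,\lambda_t^k)$. As a map $\{0,1\}^k\to\{0,1\}$, it is $1$-Lipschitz in the sup norm. Define a regularizer for the ensemble by

$$
\Delta(\lambda)=\min\Big\{\sum_j\Delta_j(\lambda^j):\ g\in\mathcal G,\ \psi^g(\lambda^1,\dots,\lambda^k)=\lambda\Big\},
$$

with $\min\emptyset=+\infty$. Then $\Delta(\Lambda)\le\sum_j\Delta_j(\Lambda^j)$. Also $\Delta^*=\max_g\Xi_g$, where

$$
\Xi_g(u)=\max_{\lambda^1,\dots,\lambda^k}\Big[\frac1N\langle u,\psi^g(\lambda^1,\dots,\lambda^k)\rangle-\sum_j\Delta_j(\lambda^j)\Big].
$$

Condition on $(P,\Delta_1,\dots,\Delta_k)$. Lemma 4 gives $\mathbb E\,\Xi_g(\sigma)\le\sum_j\mathbb E\Delta_j^*(\sigma)$.

Flipping one sign changes $\Xi_g$ by at most $2/N$. By the bounded differences inequality, $\Xi_g(\sigma)$ is $N^{-1/2}$-subgaussian. The subgaussian maximal inequality and Lemma 2 now give

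$$
\mathbb E\Delta^*(\eta)\le\sum_j\mathbb E\Delta_j^*(\sigma)+\sqrt{\frac{\log|\mathcal G|}n}+\frac1{\sqrt{8n}} .
$$

Substitute this into (6), and apply (7) to each member. ∎

### A.8 Proof of Theorem 4.2

Write $\mathcal H^2(p,q)=1-\sum\sqrt{pq}$. This function is jointly convex and subadditive over products, and $\mathrm{TV}\le\sqrt{2\mathcal H^2}$.

Let $\mathrm{JS}(p,q)$ be the information between a fair bit and a draw from $p$ or $q$, as selected by that bit. Put $\bar p=(p+q)/2$ and $m=(p-q)/(p+q)$. By (10),

$$
\mathcal H^2(p,q)=\sum\bar p\,\big(1-\sqrt{1-m^2}\big)\le\sum\bar p\,m^2\le2\,\mathrm{JS}(p,q). \tag{15}
$$

Let $Z'=(X',Y')$ be a fresh example. By exchangeability, the gap is the average over $(i,s)$ of the expected decrease in loss at $Z'$ when $\tilde Z_{i,s}$ is replaced by $Z'$.

Fix $(i,s)$ and condition on $(\tilde Z,Z')$. Let $\mu_j^z$ be the law of the prediction of $f_j$ at $X'$ when its $i$-th training example is $z$ and the others are selected uniformly from their pairs. Before and after the replacement, the members' predictions are independent, with respective laws

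$$
\tfrac12\big(\mu_j^{\tilde Z_{i,s}}+\mu_j^{\tilde Z_{i,1-s}}\big)\qquad\text{and}\qquad\tfrac12\big(\mu_j^{Z'}+\mu_j^{\tilde Z_{i,1-s}}\big).
$$

By convexity and (15), the value of $\mathcal H^2$ between these two laws is at most

$$
\mathrm{JS}\big(\mu_j^{\tilde Z_{i,s}},\mu_j^{Z'}\big)\le I_i(f_j,\tilde Z^\dagger).
$$

Here $\tilde Z^\dagger$ is $\tilde Z$ with its $i$-th pair replaced by $(\tilde Z_{i,s},Z')$. The last inequality is data processing, since the prediction at $X'$ is one of the two predictions on that pair.

The change in expected loss is thus at most $\sqrt{2\sum_jI_i(f_j,\tilde Z^\dagger)}$ in absolute value. Since $\tilde Z^\dagger$ has the law of $\tilde Z$, averaging proves the claim. ∎

### A.9 Proof of Theorem 4.3

Let $\Lambda^j$ be the unweighted loss vector of round $j$. We prove by induction that $H(\Lambda^{\le j}\mid P)\le Ne_j$.

The weight vector $\omega$ of round $j$ is a function of $(P,\Lambda^{<j})$. Consider the finite set of weighted loss vectors realized by the class of that round. On this set, let $\Delta(\lambda)$ be $\langle\mathbf 1,\lambda\rangle/N$ plus the infimum of the round's regularizer over predictors realizing $\lambda$. Shift $\Delta$ to have minimum zero.

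The function $\Delta$ is determined by $(P,\Lambda^{<j})$. The algebraic identity in the proof of Lemma 5 does not use independence, so

$$
\mathbb E\big[\Delta(\omega\circ\Lambda^j)+\Delta^*(\eta)\big]=g_j/2+\varepsilon_j,
$$

where $\circ$ is the entrywise product.

Let $\bar\eta$ be an independent split. Apply Lemmas 1 and 2 conditionally on $P$, and then Jensen's inequality and the induction hypothesis:

$$
\mathbb E\Delta^*(\bar\eta)-\mathbb E\Delta^*(\eta)\le\sqrt{\frac{I(\Lambda^{<j};\eta\mid P)}{2n}}\le\sqrt{e_{j-1}} .
$$

By Lemma 2, replacing $\bar\eta$ with $\sigma$ costs at most another $1/\sqrt{8n}$.

Run Lemma 3 with $u_t=2\Lambda_t^j-1$. Since $a_t\in[0,\omega_t]$,

$$
u_t(\omega_t\Lambda_t^j-a_t)=\omega_t\,|\Lambda_t^j-a_t/\omega_t|\ge c\,|\Lambda_t^j-a_t/\omega_t| .
$$

The argument in (13), with forecasts $a_t/\omega_t$, now gives

$$
H(\Lambda^j\mid P,\Lambda^{<j})\le N(e_j-e_{j-1}).
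$$

This completes the induction.

The predictions of the ensemble on the pool are determined by $(P,\Lambda^{\le k})$. Hence $f\text{-CMI}(f)\le H(\Lambda^{\le k}\mid P,\pi)\le Ne_k$. Theorem 2.1 gives the bound on the gap. ∎

### A.10 Proof of Theorem 4.4

(a) Given $P$, each $\psi_t$ is a map from the loss $\Lambda_t\in\{0,1\}$ to $[0,1]$, so it is $1$-Lipschitz. With $\Delta$ from (7), half the advantage is at most

$$
\mathbb E\Delta(\Lambda)+\mathbb E\max_\lambda\Big[\frac1N\langle-\eta,\psi(\lambda)\rangle-\Delta(\lambda)\Big].
$$

The coupling in Lemma 2 replaces $-\eta$ with $\sigma$ at cost $1/\sqrt{8n}$. Lemma 4 and (7) then bound the whole expression by $\bar\Gamma(f)/2+1/\sqrt{8n}$. Doubling gives the claim.

(b) Condition on $(P,\pi)$. The advantage is the mean of

$$
\frac1n\sum_i\big(\psi_{\pi(i,S_i)}-\psi_{\pi(i,1-S_i)}\big).
$$

For each fixed loss vector and uniform $S$, this variable is centered and $n^{-1/2}$-subgaussian. Lemma 1 and Jensen's inequality bound the advantage by $\sqrt{2\,\mathrm{eCMI}(f)/n}$. Inequality (4) completes the proof. ∎
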